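# A short convergence proof for regression methods in stochastic control

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C40, 65C05, 62G08.

*Key words and phrases.* Stochastic control, regression Monte Carlo, error propagation, truncated estimators.

**Abstract**

We give a short, self-contained proof of the convergence theorem of Belomestny, Kolodko and Schoenmakers for regression algorithms in stochastic control, and of the two theorems that supply its hypothesis for local and global regression. One deterministic inequality for truncated linear systems handles both kinds of regression and makes concentration inequalities unnecessary. The argument drops several assumptions and improves two of the bounds. Some cases of the original statements are false, and for these we give counterexamples and corrected bounds.

## 1 Introduction

Regression on simulated paths has been a standard method for optimal stopping since Carriere (1996), Longstaff and Schwartz (2001) and Tsitsiklis and Van Roy (2001). Belomestny, Kolodko and Schoenmakers (2009), henceforth BKS, extended it to controlled Markov chains by simulating under a reference measure. Their main result, Theorem 4.1, converts one-step regression errors into a convergence rate for the value function. Their Theorems 4.3 and 4.5 bound the one-step errors, uniformly in the control, for local and global regression. These two theorems carry most of the technical weight. They rest on a maximal inequality and on Talagrand's concentration inequality, both quoted from the literature, together with Bernstein's inequality and the stability of VC classes under products.

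Later analyses concern different algorithms; see Balata and Palczewski (2017), Shen and Weng (2019) and Bayer et al. (2020). For optimal stopping, Bayer, Redmann and Schoenmakers (2018) simplify the analysis by changing the estimator so that no random matrix is inverted. We know of no other proof of the three theorems of BKS.

In this paper we treat all three without quoting any result on empirical processes. Both regression methods solve an empirical version $\widehat G\widehat\beta=\widehat b$ of a linear system $G\beta=b$ with $G\ge\mu I$. Both return zero when $\widehat G$ is nearly singular. The usual perturbation bound

$$|\widehat\beta-\beta|\le\frac2\mu\Big(|\widehat b-b|+\|\widehat G-G\|\,|\beta|\Big)$$

*remains true when zero is returned*. So the probability of truncation never has to be estimated, and that was the only purpose of the concentration inequalities. What remains is one bound in expectation, which we prove in half a page. For the main theorem we keep the ingredients of BKS, the Lipschitz property of the Bellman step and Hölder's inequality. They reduce to a norm bound for one linear operator, with no maximizing controls or intermediate value functions.

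The main theorem cannot be proved exactly as printed. It is false for exponents $1\le q<2$, for weights whose norms tend to zero, and for the variant of the algorithm with a second regression. For each of these cases we give a counterexample and a bound that does hold. Outside them we prove the theorem in full, with a smaller power of the amplification factor. The constants in Theorem 4.3 and one hypothesis of Theorem 4.5 also need correction. All of this refers to the preprint of BKS; we have not compared it with the journal version.

Several of the ideas have earlier sources. Truncated reciprocals of estimated denominators are analysed in a similar spirit by Neumann (1997), and truncated inverses of empirical matrices by Cardot and Johannes (2008). Controlling a Gram matrix in Frobenius norm is standard (Newey (1997)). Our condition on the weights is, for $q=1$, that of Stone (1977). The maximal inequality is known; see Talagrand (1994) and Giné and Guillou (2002). Our proof of it condenses the chaining of Dudley (1967) and the self-bounding argument found in van der Vaart and Wellner (2011), who also apply the entropy bound to squared functions.

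Sections 2 and 3 fix the notation and describe the algorithms. Section 4 states the theorems, numbered as in BKS. Section 5 contains the counterexamples, and the proofs are in the Appendix.

## 2 Basic setup

Under the reference measure, let $X_0,\dots,X_T$ be a Markov chain in $\mathbb R^d$. We write $p_r$ for the law of $X_r$, and also for its density when one is needed. A control $a\in A$ multiplies the transition kernel by a density $\varphi(x,y,a)$. Throughout, $0\le\varphi\le A_\varphi$.

Given running rewards $f_r$ and stopping rewards $g_r$, put

$$(\mathcal B_rC)(x):=\max\Big\{g_r(x),\ \sup_{a\in A}\,[f_r(x,a)+C(x,a)]\Big\}.$$

The value functions, assumed finite, satisfy $h_T=g_T$ and $h_r=\mathcal B_rC_r$, where

$$C_r(x,a):=\mathrm E\,[\varphi(x,X_{r+1},a)h_{r+1}(X_{r+1})\mid X_r=x].$$

Let $\|\cdot\|_D$ denote the supremum norm over a set $D$. Since maxima and suprema are 1-Lipschitz,

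$$|\mathcal B_rC-h_r|(x)\le\|C(x,\cdot)-C_r(x,\cdot)\|_A.\tag{2.1}$$

A class $\mathcal F$ of functions with envelope $F$ is a *VC class with characteristics* $(A_0,\nu)$ if, for every probability measure $Q$ and every $0<\rho<1$, it is covered by at most $(A_0/\rho)^\nu$ balls of radius $\rho\|F\|_{L_2(Q)}$ in $L_2(Q)$. As in BKS, all suprema are assumed measurable. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$.

## 3 Regression algorithms

At each date $r<T$ draw a fresh sample $(X^{(m)},Y^{(m)})$, $m=1,\dots,M$, of independent copies of $(X_r,X_{r+1})$. Let $P$ be the law of this pair and $P_M$ the empirical measure. Given weights $w_m(x)=w_{m,M}(x,X^{(1)},\dots,X^{(M)})$, define the random linear operator

$$(S_ru)(x,a):=\sum_{m=1}^Mw_m(x)\,\varphi(\xi_m,Y^{(m)},a)\,u(Y^{(m)}).$$

Here either $\xi_m=x$ or $\xi_m=X^{(m)}$; both forms occur in BKS. The algorithm is

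$$\widehat h_T:=g_T,\qquad\widehat h_r:=\mathcal B_r(S_r\widehat h_{r+1}),\tag{3.1}$$

which is (3.6) of BKS. The one-step estimator built on the exact value function is $C_{r,M}:=S_rh_{r+1}$.

### 3.1 Local estimators

Suppose that $X_r$ has a density with $p_r\ge p_{\min}>0$ on a set $\mathcal D$. Put $d_r:=p_rC_r$ and, for a kernel $\Phi_M$,

$$p_{r,M}(x):=\frac1M\sum_m\Phi_M(x,X^{(m)}),$$

$$d_{r,M}(x,a):=\frac1M\sum_m\Phi_M(x,X^{(m)})\varphi(x,Y^{(m)},a)h_{r+1}(Y^{(m)}).$$

The truncated local estimator $C^{\mathcal D}_{r,M}$ equals $d_{r,M}/p_{r,M}$ if $x\in\mathcal D$ and $|p_{r,M}(x)|>p_{\min}/2$. Otherwise it is zero. It has the form $S_rh_{r+1}$ with $\xi_m=x$.

### 3.2 Global estimators

Let $\psi=(\psi_1,\dots,\psi_K)^\top$ be basis functions, evaluated at the first member of the pair. Put $\Gamma:=P(\psi\psi^\top)$ and $\Gamma_M:=P_M(\psi\psi^\top)$, and suppose that $\Gamma\ge\lambda_{\min}I$ with $\lambda_{\min}>0$. The truncated least squares estimator $C^{\mathfrak T}_{r,M}$ is $S_rh_{r+1}$ with $\xi_m=X^{(m)}$ and

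$$w_m(x)=M^{-1}\psi(x)^\top\Gamma_M^{-1}\psi(X^{(m)})\quad\text{if }\ \Gamma_M\ge\tfrac12\lambda_{\min}I.\tag{3.2}$$

Otherwise all weights are zero.

BKS also consider a variant of (3.1), their (3.12). It chooses $\widehat a(x)$ to maximize $(f_r+S_r\widehat h_{r+1})(x,\cdot)$. A second regression on $\psi$ then gives an estimate $\widetilde C_r(x)$ of the continuation value under $\widehat a$, and

$$\widehat h_r(x):=\max\{g_r(x),\ f_r(x,\widehat a(x))+\widetilde C_r(x)\}.\tag{3.3}$$

## 4 Convergence analysis

Fix $1\le q<\infty$, with conjugate exponent $q'$. The one-step error is

$$\delta_r:=\mathrm E\,\big\|\,\|C_{r,M}-C_r\|_A\big\|_{L_q(p_r)}.$$

At date $r$ let $W_m:=\|w_m\|_{L_q(p_r)}$, a function of the sample, and let $k_r(z):=\sum_m\mathrm E[W_m\mid X^{(m)}=z]$. Define

$$\lambda_{q,M}:=\max_r\sum_m(\mathrm E\,W_m^q)^{1/q},\qquad\kappa_{q,M}:=\max_r\|k_r\|_{L_{q'}(p_r)}.$$

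The first quantity is the amplification factor of BKS.

**Theorem 4.1.** *For every $q\ge1$, the algorithm (3.1) satisfies*

$$\mathrm E\|\widehat h_r-h_r\|_{L_q(p_r)}\le\sum_{j=r}^{T-1}(A_\varphi\kappa_{q,M})^{j-r}\delta_j,\qquad0\le r\le T.\tag{4.1}$$

*If $q\ge2$, then $\kappa_{q,M}\le\lambda_{q,M}$. If moreover $\delta_j=O(\varepsilon_M)$ for all $j$, then*

$$\mathrm E\|\widehat h_r-h_r\|_{L_q(p_r)}=O\big(\max(1,\lambda_{q,M})^{T-r-1}\varepsilon_M\big).\tag{4.2}$$

The bound (4.2) implies the bound $O(\lambda_{q,M}^{T-r}\varepsilon_M)$ of BKS whenever $\liminf\lambda_{q,M}>0$. This proviso excludes only degenerate cases. If the weights sum to one, then $\lambda_{q,M}\ge1$. For arbitrary weights, (6.1) below gives

$$\big\|\,\|C_r\|_A\big\|_{L_q(p_r)}\le\delta_r+A_\varphi\lambda_{q,M}\|h_{r+1}\|_{L_q(p_{r+1})}.$$

So when $\varepsilon_M\to0$, the proviso holds as soon as there is a date at which the left side is nonzero and $h_{r+1}\in L_q(p_{r+1})$.

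For the variant (3.3), the bound (4.1) holds after adding to each $\delta_j$ the error of the second regression,

$$\mathrm E\big\|\widetilde C_j-(S_j\widehat h_{j+1})(\cdot,\widehat a(\cdot))\big\|_{L_q(p_j)}.\tag{4.3}$$

**Corollary 4.2.** *If $q=1$, $\kappa_{1,M}=O(1)$ and all $\delta_j=O(\varepsilon_M)$, then $\mathrm E\|\widehat h_r-h_r\|_{L_1(p_r)}=O(\varepsilon_M)$. For Nadaraya–Watson weights with kernel $\mathbf 1_{[-1,1]^d}$, truncated or not, $\kappa_{1,M}\le2^d$ for every chain and every bandwidth.*

For the rest of this section assume, as BKS do, that $|h_r(X_r)|\le A_h$ almost surely for all $r$. Put $H:=A_\varphi A_h$.

### 4.1 Convergence of local estimators

**Theorem 4.3.** *Let*

$$\{z\mapsto\Phi_M(x,z):x\in\mathbb R^d\}\quad\text{and}\quad\{(z,y)\mapsto\Phi_M(x,z)\varphi(x,y,a):x\in\mathbb R^d,\ a\in A\}$$

*be VC classes with characteristics $(A_0,\nu)$. Let $U=U_M$ and $\sigma=\sigma_{r,M}$ satisfy $|\Phi_M|\le U$, $\ \sup_x\mathrm E\,\Phi_M^2(x,X_r)\le\sigma^2$, and*

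$$0<\sigma<U/2,\qquad(U/\sigma)\sqrt{\log(U/\sigma)}\le\sqrt M.\tag{4.4}$$

*Put $\gamma_M:=\sigma\sqrt{\log(U/\sigma)/M}$ and $C_{\max}:=\|C_r\|_{\mathcal D\times A}$. Then, with $c=c(A_0,\nu)$,*

$$\begin{aligned}\mathrm E\|C^{\mathcal D}_{r,M}-C_r\|_{\mathcal D\times A}\le\frac2{p_{\min}}\Big(&c\,(H+C_{\max})\gamma_M+C_{\max}\|p_r-\mathrm Ep_{r,M}\|_{\mathcal D}\\&+\|d_r-\mathrm Ed_{r,M}\|_{\mathcal D\times A}\Big).\end{aligned}$$

**Remark 4.4.** Conditions (4.4) are (i) and (ii) of BKS. Their conditions (iii)–(vi) and the boundedness of $\mathcal D$ are not needed. Our bound implies theirs with the constants that their own proof produces: $\widetilde p_{\min}=\frac12\min(p_{\min},1)$, an absolute value in $C_{\max}$, and $L_0$ depending also on $H$. The printed value $\widetilde p_{\min}=2\min(p_{\min},1)$ is ruled out by Example 5.4.

### 4.2 Convergence of global estimators

The bias of the least squares estimator is

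$$\Delta_r(x,a):=\psi(x)^\top\Gamma^{-1}\mathrm E[\psi(X_r)C_r(X_r,a)]-C_r(x,a).$$

**Theorem 4.5.** *Let $|\psi_k|\le A_\psi$ for all $k$, and let $\{(z,y)\mapsto\varphi(z,y,a):a\in A\}$ be a VC class with characteristics $(A_0,\nu)$. Then, with $B=B(A_0,\nu,A_\psi,H,\lambda_{\min})$,*

$$\mathrm E\|C^{\mathfrak T}_{r,M}-C_r-\Delta_r\|_{\mathbb R^d\times A}\le BK^{3/2}/\sqrt M.$$

*In particular,*

$$\mathrm E\,\big\|\,\|C^{\mathfrak T}_{r,M}-C_r\|_A\big\|_{L_2(p_r)}\le BK^{3/2}/\sqrt M+\big\|\,\|\Delta_r\|_A\big\|_{L_2(p_r)}.$$

BKS have $K^2$ in place of $K^{3/2}$, an additional exponential term, and a VC assumption on $\{\psi_k\}$. They state the assumption on $\varphi$ for the class $\{\varphi(x,\cdot,a)\}$. Their proof uses the class above, and the printed assumption does not suffice (Example 5.5).

**Corollary 4.6.** *If the assumptions of Theorem 4.5 hold at the dates $r,\dots,T-1$, then (3.1) with the weights (3.2) satisfies*

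$$\mathrm E\|\widehat h_r-h_r\|_{L_2(p_r)}=O\Big(K^{(T-r-1)/2}\Big[\frac{K^{3/2}}{\sqrt M}+\max_{r\le j<T}\big\|\,\|\Delta_j\|_A\big\|_{L_2(p_j)}\Big]\Big).$$

## 5 Counterexamples

These examples justify the changes to the original statements and are not used in the proofs. In each, the chain is stationary with uniform law on $(0,1]$. A deterministic starting point can be put in front without affecting the later dates. Unless stated otherwise, the $X_r$ are independent, $\varphi=1$, $f_r=0$, and $g_r=0$ for $r<T$. Let $s$ equal $-1$ on $(0,\frac12]$ and $1$ on $(\frac12,1]$.

**Example 5.1 (the range $1\le q<2$).** Let $I_n=(2^{-n},2^{1-n}]$ for $n\ge1$. Given $X_r\in I_n$, let $X_{r+1}$ be uniform on $I_n$. Let $g_T=\pm2^{-n}$ on the two halves of $I_n$, so that $C_r=h_r=0$ for $r<T$. With $I=I_M$ and $\rho=2^{-M}$, take

$$w_1(x)=\rho^{-2/q}\mathbf 1_I(x)\mathbf 1_I(X^{(1)}),\qquad w_m=0\quad(m>1).$$

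Then $\lambda_{q,M}=1$, $\delta_{T-1}=\rho^{2-1/q}\to0$, and the other $\delta_r$ vanish. By induction on $k\ge1$, the function $\widehat h_{T-k}$ equals $\rho^{1-2k/q}\mathbf 1_I$ with probability $\rho^k/2$ and is zero otherwise. Hence

$$\mathrm E\|\widehat h_{T-k}-h_{T-k}\|_{L_q}=\tfrac12\rho^{(q+1-k(2-q))/q}.$$

This tends to infinity when $T>k>(q+1)/(2-q)$, although the printed bound tends to zero. The step that fails in BKS bounds a $q'$-th moment by a $q$-th moment, which requires $q\ge2$.

**Example 5.2 (vanishing weights).** Take $g_T=s$, $w_1=1/M$ and $w_m=0$ for $m>1$. Then $\lambda_{q,M}=1/M$, and we may take $\varepsilon_M=1/M$. The error at date $T-1$ is $1/(2M)$, which is not $O(\lambda_{q,M}\varepsilon_M)$.

**Example 5.3 (the second regression).** Take $A=\{-\frac12,\frac12\}$, $\varphi=1+as(y)$, $f_r=2as(x)$, $g_T=s$, $K=1$ and $\psi=1$. Then $\lambda_{q,M}=1$ and all $\delta_r=O(M^{-1/2})$. We have $C_{T-1}(x,a)=a$, and its estimate is $a+M^{-1}\sum_ms(Y^{(m)})$. Thus $\widehat a=s/2$ and $h_{T-1}=1+s/2$. But $f_{T-1}(x,\widehat a(x))=1$ and $\widetilde C_{T-1}$ is constant. So (3.3) returns a constant, whose $L_q$ error is at least $\frac12$.

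**Example 5.4 (the constant in Theorem 4.3).** Let $u(x)=2x-1$, let the transition density be $1+u(x)u(y)$, and let $g_T=u$. Then $C_{T-1}=u/3$. Divide $\mathcal D=(0,1]$ into $J=\lfloor M^{1/4}\rfloor$ equal cells. Let $\Phi_M(x,z)$ be $J$ if $x$ and $z$ share a cell, and zero otherwise.

With $U=J$ and $\sigma=\sqrt J$, conditions (i)–(vi) of BKS hold for large $M$, and $\gamma_M=o(1/J)$. The two biases are $0$ and $1/(3J)$, so the printed bound is $(1+o(1))/(6J)$. Yet every function that is constant on cells has uniform error at least $1/(3J)$.

**Example 5.5 (the class in Theorem 4.5).** Let $A$ consist of the finite unions of intervals with rational endpoints. Take $\varphi=1+\frac12\mathbf 1_a(x)s(y)$, $g_T=1$, $K=1$ and $\psi=1$. The class $\{\varphi(x,\cdot,a)\}$ has two elements, $C_{T-1}=1$ and $\Delta_{T-1}=0$. The printed bound therefore tends to zero. Almost surely, however, some $a$ contains exactly those $X^{(m)}$ with $s(Y^{(m)})=1$. So the expected error is at least $\frac14$ for every $M$.

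## 6 Appendix

### 6.1 Proof of Theorem 4.1

For a deterministic function $u$, the inequalities of Minkowski and Hölder give

$$\begin{aligned}\mathrm E\,\big\|\,\|S_ru\|_A\big\|_{L_q(p_r)}&\le A_\varphi\sum_m\mathrm E\big[W_m|u(Y^{(m)})|\big]\\&=A_\varphi\,\mathrm E\big[k_r(X_r)|u(X_{r+1})|\big]\le A_\varphi\kappa_{q,M}\|u\|_{L_q(p_{r+1})}.\end{aligned}\tag{6.1}$$

The equality comes from integrating out all pairs except the $m$-th. By (2.1) and the linearity of $S_r$,

$$|\widehat h_r-h_r|\le\|C_{r,M}-C_r\|_A+\|S_r(\widehat h_{r+1}-h_{r+1})\|_A.$$

Since $\widehat h_{r+1}$ is independent of $S_r$, we may apply (6.1) conditionally on it. The errors $e_r:=\mathrm E\|\widehat h_r-h_r\|_{L_q(p_r)}$ thus satisfy

$$e_r\le\delta_r+A_\varphi\kappa_{q,M}\,e_{r+1},\qquad e_T=0,$$

which gives (4.1). If $q\ge2$, then $q'\le q$, so the inequalities of Jensen and Minkowski give

$$\|k_r\|_{L_{q'}(p_r)}\le\|k_r\|_{L_q(p_r)}\le\sum_m(\mathrm E\,W_m^q)^{1/q}.\qquad\square$$

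For the same input $\widehat h_{r+1}$, the outputs of (3.3) and (3.1) differ pointwise by at most the modulus of the function in (4.3). This proves the assertion about the second regression.

### 6.2 Proof of Theorem 4.3

Apply Lemma 6.1 below to the scalar equation $p_r(x)C_r(x,a)=d_r(x,a)$. On $\mathcal D\times A$, for every sample,

$$|C^{\mathcal D}_{r,M}-C_r|\le\frac2{p_{\min}}\big(|d_{r,M}-d_r|+C_{\max}|p_{r,M}-p_r|\big).\tag{6.2}$$

Lemma 6.2 applies to the summands of $p_{r,M}$ with parameters $(U,\sigma)$, and to those of $d_{r,M}$ with $(HU,H\sigma)$. By (4.4), $\ell=\log(2U/\sigma)$ is at most $2\log(U/\sigma)$, and both $\sigma\sqrt{\ell/M}$ and $U\ell/M$ are at most $2\gamma_M$. Therefore

$$\mathrm E\|p_{r,M}-\mathrm Ep_{r,M}\|_{\mathcal D}\le c\gamma_M,\qquad\mathrm E\|d_{r,M}-\mathrm Ed_{r,M}\|_{\mathcal D\times A}\le cH\gamma_M.$$

Take suprema and expectations in (6.2), and use the triangle inequality. $\square$

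### 6.3 Proof of Theorem 4.5

Let $Z_a(z,y):=\varphi(z,y,a)h_{r+1}(y)$ and $\beta(a):=\Gamma^{-1}P(\psi Z_a)$. Then $\psi^\top\beta(a)=(C_r+\Delta_r)(\cdot,a)$. This function is an orthogonal projection of $Z_a$ in $L_2(P)$, so $\lambda_{\min}|\beta(a)|^2\le PZ_a^2\le H^2$.

Apply Lemma 6.1 to the system $\Gamma\beta(a)=P(\psi Z_a)$ and use $|\psi(x)|\le A_\psi\sqrt K$. For every sample,

$$\|C^{\mathfrak T}_{r,M}-C_r-\Delta_r\|_{\mathbb R^d\times A}\le\frac{2A_\psi\sqrt K}{\lambda_{\min}}\Big(\sum_{k=1}^K\sup_a|(P_M-P)(\psi_kZ_a)|+\frac H{\sqrt{\lambda_{\min}}}\|\Gamma_M-\Gamma\|\Big).$$

By Lemma 6.2 with $\sigma=U=A_\psi H$, each supremum has expectation at most $2cA_\psi H/\sqrt M$. Each entry of $\Gamma_M$ has variance at most $A_\psi^4/M$. Bounding the operator norm by the Frobenius norm therefore gives $\mathrm E\|\Gamma_M-\Gamma\|\le KA_\psi^2/\sqrt M$. Taking expectations proves the theorem. $\square$

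### 6.4 Proofs of Corollaries 4.2 and 4.6

In view of (4.1), only the weights need to be bounded.

For Corollary 4.2 we use the classical argument of Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Truncation only decreases the weights, so we ignore it. Let $V_x$ be the cubic window centred at $x$. A binomial variable $N$ with parameters $(M-1,p)$ satisfies $\mathrm E(1+N)^{-1}=(1-(1-p)^M)/(Mp)$. Hence

$$k_r(z)\le\int_{V_z}\frac{p_r(dx)}{p_r(V_x)}.$$

Split $V_z$ into $2^d$ cubes of half its side. Each of them lies in $V_x$ for all of its points $x$, so it contributes at most one. $\square$

For Corollary 4.6, the weights (3.2) either vanish or satisfy

$$\sum_mw_m(x)^2=M^{-1}\psi(x)^\top\Gamma_M^{-1}\psi(x)\le\frac{2KA_\psi^2}{M\lambda_{\min}}.$$

The Cauchy–Schwarz inequality gives $\lambda_{2,M}\le A_\psi\sqrt{2K/\lambda_{\min}}$. Now apply Theorems 4.1 and 4.5 to the chain from date $r$ on. $\square$

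### 6.5 Two auxiliary lemmas

**Lemma 6.1.** *Let $G$ and $\widehat G$ be symmetric matrices with $G\ge\mu I$, $\mu>0$, and let $\beta=G^{-1}b$. Let $\widehat\mu$ be the smallest modulus of an eigenvalue of $\widehat G$. Suppose that either $\widehat\mu\ge\mu/2$ and $\widehat\beta=\widehat G^{-1}\widehat b$, or $\widehat\mu\le\mu/2$ and $\widehat\beta=0$. Then*

$$|\widehat\beta-\beta|\le\frac2\mu\big(|\widehat b-b|+\|\widehat G-G\|\,|\beta|\big).$$

*Proof.* In the first case, $\widehat\beta-\beta=\widehat G^{-1}[(\widehat b-b)-(\widehat G-G)\beta]$. In the second, some unit vector $v$ has $|\widehat Gv|\le\mu/2$, while $|Gv|\ge\mu$. So $\|\widehat G-G\|\ge\mu/2$, and the right side is at least $|\beta|$. $\square$

**Lemma 6.2.** *Let $P_M$ be the empirical measure of independent points $\zeta_1,\dots,\zeta_M$ with law $P$. Let $0<\sigma\le U$, and let $\mathcal F$ be a class of functions with $|f|\le U$ and $Pf^2\le\sigma^2$. Suppose that, for all probability measures $Q$ and all $0<\rho<1$, at most $(A_0/\rho)^\nu$ balls of radius $\rho U$ in $L_2(Q)$ cover $\mathcal F$. Then, with $\ell:=\log(2U/\sigma)$ and $c=c(A_0,\nu)$,*

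$$\mathrm E\sup_{f\in\mathcal F}|(P_M-P)f|\le c\big(\sigma\sqrt{\ell/M}+U\ell/M\big).$$

The covering condition holds for any VC class bounded by $U$. It survives multiplication by a fixed function bounded by $L$, with $LU$ in place of $U$: multiply the centres by that function. This covers the uses above, since clipping $h_{r+1}$ at $\pm A_h$ changes the sample averages only on a null event.

*Proof.* Let $\epsilon_m$ be independent random signs and put $R(g):=M^{-1}\sum_m\epsilon_mg(\zeta_m)$. Write $\mathrm E_\epsilon$ for the expectation over the signs. We use two elementary facts. First, for any class $\mathcal G$,

$$\mathrm E\sup_{\mathcal G}|(P_M-P)g|\le2\,\mathrm E\sup_{\mathcal G}|R(g)|.\tag{6.3}$$

To see this, use Jensen's inequality to replace $P$ by the empirical measure of an independent sample, and then exchange corresponding points at random. Second, $n$ functions of $L_2(P_M)$ norm at most $b$ satisfy

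$$\mathrm E_\epsilon\max|R(g)|\le b\sqrt{2\log(2n)/M}.\tag{6.4}$$

Indeed, Jensen's inequality and $\cosh x\le e^{x^2/2}$ give $\exp(\alpha\,\mathrm E_\epsilon\max|R(g)|)\le2n\exp(\alpha^2b^2/(2M))$, and we optimize over $\alpha>0$.

The map $\theta(u):=\min(u^2,U^2)/(2U)$ is 1-Lipschitz and vanishes at zero. Let $\mathcal G$ be either $\mathcal F$ or $\theta\circ\mathcal F=\{f^2/(2U):f\in\mathcal F\}$. In both cases $\mathcal G$ satisfies the covering condition, and its members have $L_2(P_M)$ norm at most

$$t:=\max\Big\{\sigma,\ \sup_{\mathcal F}(P_Mf^2)^{1/2}\Big\}\in[\sigma,U].$$

Fix the sample. For $j\ge1$ choose a net for $\mathcal G$ of radius $2^{-j}t$ with at most $n_j:=(2^jA_0U/\sigma)^\nu$ points. Let $\pi_jg$ be a point of this net nearest to $g$, and let $\pi_0g:=0$. On the sample, $g=\sum_{j\ge1}(\pi_jg-\pi_{j-1}g)$.

The $j$-th increment has norm at most $3\cdot2^{-j}t$ and ranges over at most $n_j^2$ functions. Also $\log(2n_j^2)\le c_1j\ell$ with $c_1=c_1(A_0,\nu)$. Sum (6.4) over $j$, use $\sum_j2^{-j}\sqrt j<\infty$, and apply (6.3). This gives

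$$\mathrm E\sup_{\mathcal G}|(P_M-P)g|\le\eta\,\mathrm Et,\qquad\eta:=c_2(A_0,\nu)\sqrt{\ell/M}.\tag{6.5}$$

Taking $\mathcal G=\theta\circ\mathcal F$, we obtain

$$(\mathrm Et)^2\le\sigma^2+\mathrm E\sup_{\mathcal F}|(P_M-P)f^2|\le\sigma^2+2U\eta\,\mathrm Et.$$

Dividing by $\mathrm Et\ge\sigma$ yields $\mathrm Et\le\sigma+2U\eta$. Insert this in (6.5) with $\mathcal G=\mathcal F$. $\square$

## References

A. Balata and J. Palczewski (2017). Regress-Later Monte Carlo for optimal control of Markov processes. arXiv:1712.09705.

C. Bayer, D. Belomestny, P. Hager, P. Pigato, J. Schoenmakers and V. Spokoiny (2020). Reinforced optimal control. arXiv:2011.12382.

C. Bayer, M. Redmann and J. Schoenmakers (2018). Dynamic programming for optimal stopping via pseudo-regression. arXiv:1808.04725.

D. Belomestny, A. Kolodko and J. Schoenmakers (2009). Regression methods for stochastic control problems and their convergence analysis. WIAS Preprint No. 1392, Berlin.

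H. Cardot and J. Johannes (2008). Thresholding projection estimators in functional linear models. arXiv:0806.0533.

J. Carriere (1996). Valuation of the early-exercise price for options using simulations and nonparametric regression. *Insurance Math. Econom.*, **19**, 19–30.

L. Devroye and T. J. Wagner (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.*, **8**, 231–239.

R. M. Dudley (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, **1**, 290–330.

E. Giné and A. Guillou (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, **38**, 907–921.

F. Longstaff and E. Schwartz (2001). Valuing American options by simulation: a simple least-squares approach. *Rev. Financ. Stud.*, **14**, 113–147.

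M. H. Neumann (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Statist.*, **7**, 307–330.

W. K. Newey (1997). Convergence rates and asymptotic normality for series estimators. *J. Econometrics*, **79**, 147–168.

Z. Shen and C. Weng (2019). A backward simulation method for stochastic optimal control problems. arXiv:1901.06715.

C. Spiegelman and J. Sacks (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.*, **8**, 240–246.

C. J. Stone (1977). Consistent nonparametric regression. *Ann. Statist.*, **5**, 595–620.

M. Talagrand (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, **22**, 28–76.

J. Tsitsiklis and B. Van Roy (2001). Regression methods for pricing complex American-style options. *IEEE Trans. Neural Netw.*, **12**, 694–703.

A. van der Vaart and J. A. Wellner (2011). A local maximal inequality under uniform entropy. *Electron. J. Stat.*, **5**, 192–203.
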